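# Continuous Rounding under Partition Constraints and the Number of Tverberg Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $(d+1)(q-1)+1$ points in $\mathbb R^d$, we count the partitions into $q$ parts whose convex hulls have a common point. Sierksma conjectured in 1979 that there are always at least $((q-1)!)^d$ of them, which would be optimal. When $q$ is a prime power, we prove this bound up to a factor of $q^{(d+1)/2}$, even for continuous maps. For point sets and arbitrary $q$, we prove it up to a factor of $\exp(O(d\,q^{0.525}\log q))$. In each fixed dimension the loss is therefore polynomial for prime powers and subexponential in general.

Both results come from a rounding theorem for partition matroids of rank $r$ with one element chosen per part. It rounds a family of fractional solutions with $k<r$ parameters, continuously in the parameters, and loses a factor of at most $e^k$ against independent sampling. The costs are arbitrary nonnegative numbers, and no stability assumption is needed.

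## 1 Introduction

Let $d\ge1$, $q\ge2$ and $N=(d+1)(q-1)$. Let $f:\Delta^N\to\mathbb R^d$ be a continuous map on the simplex with $N+1$ vertices. A *Tverberg partition* is an unordered partition of the vertices into $q$ nonempty sets such that the images of the $q$ faces they span have a common point. We write $T(f)$ for the number of these partitions. An affine map is the same thing as a list of $N+1$ points, and the images are then convex hulls.

Tverberg [Tve66] proved that $T(f)\ge1$ for every affine map. The same holds for continuous maps when $q$ is a prime power [BSS81, Öza87, Vol96]. Sierksma [Sie79] conjectured that affine maps in fact satisfy
$$T(f)\ge((q-1)!)^d .$$
Equality is attained by placing $q-1$ points at each vertex of a $d$-simplex and one point at its center. See [BS18] for a survey.

This is a counting problem under partition constraints: each vertex chooses one of $q$ labels, so a labeling is a basis of a partition matroid. Sierksma's conjecture says that independent uniform sampling succeeds with probability at least $(q!/q^q)^{d+1}$.

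Nikolov and Singh [NS16] prove a guarantee of the same shape for determinant maximization. They round a fractional basis by independent sampling and retain, in expectation, an $r!/r^r$ fraction of the value of a saddle point relaxation. Their analysis uses Gurvits's inequality [Gur08], which applies because subdeterminants are the coefficients of a stable polynomial. No such structure is available for Tverberg partitions. We show that a factor of $e$ per parameter governs rounding under partition constraints even without it.

### 1.1 Our Results and Techniques

**Theorem 1.1** *If $q$ is a prime power, then every continuous map $f:\Delta^N\to\mathbb R^d$ satisfies*
$$T(f)\ \ge\ \frac1{(q-1)!}\left(\frac{(q-1)^{q-1}}{q^{q-2}}\right)^{N}\ \ge\ \frac{((q-1)!)^d}{q^{(d+1)/2}} .$$

For other values of $q$ and large $d$, a continuous map may have no Tverberg partition [MW15, BFZ19]. For affine maps we can treat every $q$.

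**Theorem 1.2** *Let $q\ge2$ be an integer and let $q_0\le q$ be a prime power. Every affine map $f:\Delta^N\to\mathbb R^d$ satisfies*
$$T(f)\ \ge\ \frac{((q-1)!)^d}{q^{(d+1)/2}\,(eq)^{(d+1)(q-q_0)}} .$$
*Consequently $T(f)\ge((q-1)!)^d\exp(-Cd\,q^{0.525}\log q)$ for an absolute constant $C$.*

Thus, for fixed $d$, the minimum of $T(f)$ over affine maps is $\exp(dq\log q-dq+o(q))$. We do not prove the exact conjecture.

To state the rounding theorem, let $U=P_1\cup\dots\cup P_r$ be a partition into parts of size $m\ge2$. Let $\mathcal M$ be the matroid whose set of bases $\mathcal B$ consists of the sets with one element in each part. Its base polytope $P(\mathcal B)$ is a product of $r$ simplices. Independent sampling from $x\in P(\mathcal B)$ returns $B$ with probability $x^B=\prod_{u\in B}x_u$.

Let $\sigma_B$ be the simplex of probability vectors supported in $B$, and let $|\mathcal M|=\bigcup_{B}\sigma_B$ be the matroid complex. Finally, put
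$$\kappa_m=(1-1/m)^{m-1}>1/e .$$

**Theorem 1.3** *Let a finite group $G$ act on each $P_i$, and act freely and simplicially on a finite simplicial complex $Q$ of dimension $k<r$. Let $\bar x:Q\to P(\mathcal B)$ be continuous and equivariant, and let $W:Q\times\mathcal B\to[0,\infty)$ be continuous and invariant. Suppose that*
$$\sum_{B\in\mathcal B}W(y,B)\,\bar x(y)^B<\kappa_m^{\,k}\qquad\text{for all }y\in Q. \tag{1}$$
*Then there is a continuous equivariant map $c:Q\to|\mathcal M|$ such that every $c(y)$ lies in a simplex $\sigma_B$ with $W(y,B)<1$.*

For $k=0$ this is the first moment method. In general, continuity costs a factor of at most $e$ per parameter. No constant smaller than $e$ works for all $m$, since the proof of Theorem 1.1 would then contradict Sierksma's example for large primes $q$.

**Techniques.** We deform the family $\bar x$ until, for each $y$, some part has made an integral choice. A family with $k$ parameters can be pushed downhill past a critical point whose Hessian has more than $k$ negative eigenvalues. We therefore want an objective for which every fractional critical point is of this kind.

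The expected cost in (1) need not have this property, so we replace the probabilities $x_u$ by slightly larger weights. At a critical point of the new objective, the Hessian is a covariance matrix minus the identity, in a suitable inner product. We know nothing about the off-diagonal covariances, but criticality determines the diagonal ones, and hence the trace. Every eigenvalue is at least $-1$ and the trace is less than $-k$, so more than $k$ eigenvalues are negative.

For Theorem 1.1 we give cost one to each Tverberg labeling. If there were too few of them, Theorem 1.3 would produce a map that violates a Borsuk–Ulam theorem. For Theorem 1.2 the group permutes only $q_0$ of the labels, and convexity takes care of the others.

### 1.2 More Related Work

Vučić and Živaljević [VŽ93] proved $T(f)\ge(q/2)^{N/2}/(q-1)!$ for prime $q$, and Hell [Hel07] extended their method to prime powers. For affine maps and $q\ge d$, Hell [Hel08] proved $T(f)\ge(q-d)!$.

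The closest earlier work is the recent preprint [Pre26]. It gives asymptotically sharp bounds for the number of Tverberg partitions, including a bound for continuous maps and odd primes. From the latter it deduces a first selection lemma, and notes that the resulting constant is weaker than the optimal one, found by Norin. That constant reflects the factor of order $e^{\Theta(q)}$ in the count. Theorems 1.1 and 1.2 determine the rate of this factor exactly.

Our weights interpolate between ordinary probabilities and the weights in Schrijver's permanent inequality [Sch98], which Gurvits [Gur11] connected with the Bethe approximation. Lemma 2.1 is Vontobel's concavity of the Bethe entropy [Von13]. The extensions of [NS16] by Anari and Oveis Gharan [AO17] and by Straszak and Vishnoi [SV17] prove related inequalities under stability assumptions.

The relation between the number of parameters and the Morse index is a standard principle of min-max theory [LS88]. Proving instability by taking the trace of a second variation goes back at least to Simons [Sim68]. The test map for Tverberg partitions is the standard one [Sar92, VŽ93].

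## 2 A Simple Case: Prime Powers

We prove Theorem 1.3 in Sections 2.1–2.3 and deduce Theorem 1.1 in Section 2.4.

### 2.1 The Relaxed Objective

Fix $0<t<1$. For a probability vector $x$ on one part, other than a vertex of the simplex, define
$$\omega(x)_u=\frac{x_u}{\prod_{v\ne u}(1-x_v)^t}.$$
At a vertex put $\omega(x)=x$. Then $\omega(x)\ge x$ coordinatewise, and the two vectors have the same support. When $0<x_u<1$, write
$$h_u=\log x_u+t\log(1-x_u),\qquad \gamma_u=\frac{dh_u}{dx_u}=\frac1{x_u}-\frac t{1-x_u}.$$
In this notation,
$$\log\omega(x)_u=h_u-t\sum_v\log(1-x_v). \tag{2}$$

**Lemma 2.1** *Let $x$ be a probability vector other than a vertex. If $w\ne0$ is a vector indexed by the support of $x$ with $\sum_u w_u=0$, then $\sum_u\gamma_uw_u^2>0$.*

**Proof:** Let $S=\sum_v w_v^2/x_v$. By Cauchy–Schwarz,
$$w_u^2=\Big(\sum_{v\ne u}w_v\Big)^2\le(1-x_u)\,(S-w_u^2/x_u).$$
This rearranges to $w_u^2/(1-x_u)\le x_uS$. Summing over $u$ gives $\sum_u\gamma_uw_u^2\ge(1-t)S>0$. $\square$

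We call $\epsilon(x)=1-\max_u x_u$ the *deficiency* of $x$. The next lemma lists the remaining properties of $\omega$ that we need. Its proof is in Appendix B.

**Lemma 2.2** *On the simplex of probability vectors with $m$ coordinates, the following hold.*

*(a) The map $\omega$ is continuous, and $x\mapsto\omega(x)/\|\omega(x)\|_1$ is a homeomorphism of the simplex.*

*(b) We have $\|\omega(x)\|_1\le\kappa_m^{-t}$.*

*(c) For every $R\ge1$ there is $\delta\in(0,1/8)$ with the following property. Let $g_1,\dots,g_m$ be positive with all ratios at most $R$. If $\epsilon(x)\le4\delta$, then $\sum_u g_u\omega(x)_u$ does not increase as $x$ moves along the segment to the nearest vertex.*

For $x\in P(\mathcal B)$ we apply $\omega$ to each part separately. Our objective is
$$F(y,x)=\sum_{B\in\mathcal B}W(y,B)\,\omega(x)^B .$$
Call $x$ *decided* if its restriction to at least one part is a vertex.

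### 2.2 Critical Points

The following lemma takes the place of the stable polynomial inequality.

**Lemma 2.3** *Fix $y$, and suppose that $W(y,B)>0$ for all $B$. Let $x\in P(\mathcal B)$ be undecided. If $x$ is a critical point of $F(y,\cdot)$ restricted to the smallest face containing $x$, then the Hessian of this restriction at $x$ has at least $tr$ negative eigenvalues.*

**Proof:** Delete the coordinates where $x$ vanishes, and let $n$ coordinates remain. Each lies strictly between $0$ and $1$. The tangent space $\mathcal T$ of the face consists of the vectors that sum to zero on every part, so $\dim\mathcal T=n-r$.

Let $\Gamma=\operatorname{diag}(\gamma_u)$. By Lemma 2.1, $\langle w,w'\rangle_\Gamma=w^{T}\Gamma w'$ is an inner product on $\mathcal T$.

Choose a random basis $B$ with probability proportional to $W(y,B)\,\omega(x)^B$. Let $\pi$ and $\Sigma$ be the mean and the covariance matrix of its indicator vector. By (2),
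$$\log F=\log\sum_B W(y,B)\exp\Big(\sum_{u\in B}h_u\Big)-t\sum_u\log(1-x_u).$$
Differentiate the right side, using the identity $x_u\gamma_u=1+t-t/(1-x_u)$. This gives
$$\partial_u\log F=\pi_u\gamma_u+\frac t{1-x_u}=(\pi_u-x_u)\gamma_u+1+t. \tag{3}$$
The derivative in a direction $w\in\mathcal T$ is therefore $\langle\pi-x,w\rangle_\Gamma$. Since $\pi-x\in\mathcal T$, criticality implies $\pi=x$.

We have $\partial_v\pi_u=\Sigma_{uv}\gamma_v$. Differentiating (3) at the critical point shows that the Hessian of $\log F$ on $\mathcal T$ is
$$w\longmapsto w^{T}(\Gamma\Sigma\Gamma-\Gamma)w=\langle(\Sigma\Gamma-I)w,w\rangle_\Gamma .$$

Every basis has exactly one element in each part, so the range of $\Sigma$ lies in $\mathcal T$. Hence $\Sigma\Gamma$ restricts to an operator on $\mathcal T$ with the same trace. This operator is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\Gamma$. Because $\Sigma_{uu}=x_u(1-x_u)$, its trace is
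$$\sum_u x_u(1-x_u)\gamma_u=\sum_u(1-x_u-tx_u)=n-r-tr .$$

Thus the eigenvalues of $\Sigma\Gamma-I$ on $\mathcal T$ are all at least $-1$, and their sum is $-tr$. At least $tr$ of them are negative. At a critical point, the Hessian of $F$ is a positive multiple of the Hessian of $\log F$. $\square$

### 2.3 Rounding Procedure

Assume the hypotheses of Theorem 1.3. By Lemma 2.2(a), there is a continuous equivariant family $x(y)$ such that $\omega(x(y))$ is proportional to $\bar x(y)$ on every part. By Lemma 2.2(b),
$$F(y,x(y))\le\kappa_m^{-tr}\sum_BW(y,B)\,\bar x(y)^B .$$
By (1) and compactness, we can fix $t\in(k/r,1)$ so close to $k/r$ that the right side is less than $1$ for all $y$.

To avoid boundary constraints, we use square roots as coordinates. For $\xi\in\mathbb R^U$ that is nonzero on every part, let
$$x(\xi)_u=\xi_u^2\Big/\sum_{v\in P_i}\xi_v^2\qquad(u\in P_i).$$
Write $F(y,\xi)=F(y,x(\xi))$, and let $\epsilon_i(\xi)$ be the deficiency of $x(\xi)$ on $P_i$. Call $\xi$ decided when $x(\xi)$ is. The function $F(y,\cdot)$ is smooth on the open set of undecided $\xi$.

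Let $\mathcal S$ be the product of the unit spheres of the spaces $\mathbb R^{P_i}$. *Normalizing* means rescaling each part to unit length, which does not change $F$. Taking square roots of $x(y)$ gives an equivariant map $\xi:Q\to\mathcal S$ with
$$F(y,\xi(y))<1\qquad\text{for all }y. \tag{4}$$

Next, subdivide $Q$ barycentrically, at least once. Replace $\xi$ and $W$ by their linear interpolations from the vertices, and normalize $\xi$. Add a small constant to $W$ so that it is positive and at least as large as the original cost. For a fine enough subdivision and a small enough constant, (4) still holds. We may therefore assume that $\xi$ and $W$ are Lipschitz and that $W>0$.

**Lemma 2.4** *There is $\beta>0$ with the following property. For every Lipschitz equivariant $\xi:Q\to\mathcal S$ and every $\rho>0$, there is a Lipschitz equivariant $\xi':Q\to\mathcal S$ such that, for all $y$:*

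*(a) $F(y,\xi'(y))\le F(y,\xi(y))+\rho$;*

*(b) if $\xi'(y)$ is undecided, then $F(y,\xi'(y))\le F(y,\xi(y))-\beta+\rho$;*

*(c) if $\xi(y)$ is decided, then so is $\xi'(y)$.*

**Proof:** Take $\delta$ from Lemma 2.2(c) with $R=\max W/\min W$. Let $K$ be the compact set of points of $\mathcal S$ where every $\epsilon_i$ is at least $\delta$.

On $Q\times K$, let $a$ and $A$ be the Euclidean gradient and Hessian of $F$ in the variable $\xi$. On the coordinate subspace spanned by its support, $\xi\mapsto x(\xi)$ is a submersion at $\xi$ to the corresponding face of $P(\mathcal B)$. Since $tr>k$, Lemma 2.3 shows that $A$ has at least $k+1$ negative eigenvalues wherever $a=0$. By compactness, there is $\eta\in(0,1]$ such that
$$|a|\le2\eta\quad\Longrightarrow\quad A\text{ has at least }k+1\text{ eigenvalues less than }-\eta . \tag{5}$$

Now evaluate $a$ and $A$ at $(y,\xi(y))$, and define the compact sets
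$$Q_0=\{y:\xi(y)\in K\},\qquad Q_1=\{y\in Q_0:|a(y)|\le2\eta\}.$$

*Choosing a direction.* Let $H(y)$ be the positive part of the symmetric matrix $-A(y)-\eta I$. Taking the positive part is the nearest-point projection onto the positive semidefinite cone, so $H$ is Lipschitz on $Q_0$. By (5), its rank is at least $k+1$ on $Q_1$.

Let $Z$ be the finite-dimensional space of equivariant maps $\zeta:Q\to\mathbb R^U$ that are affine on each simplex, with any Euclidean norm. We claim that for almost every $\zeta$ in the unit ball of $Z$,
$$b_\zeta(y):=H(y)\big(a(y)+\zeta(y)\big)\ne0\qquad\text{for all }y\in Q_1. \tag{6}$$

The action on $Q$ is free, and after barycentric subdivision the vertices of a simplex lie in distinct orbits. So evaluation at any $y$ maps $Z$ onto $\mathbb R^U$. By compactness, the $(k+1)$-st largest singular value of $\zeta\mapsto H(y)\zeta(y)$ is bounded away from zero on $Q_1$.

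Cover $Q_1$ by $O(\tau^{-k})$ balls of radius $\tau$ with centers in $Q_1$. If $b_\zeta$ has a zero in the ball centered at $y_0$, then $|b_\zeta(y_0)|=O(\tau)$. The set of $\zeta$ in the unit ball satisfying this has measure $O(\tau^{k+1})$. Hence (6) fails on a set of measure $O(\tau)$, and letting $\tau\to0$ proves the claim.

Fix $\zeta$ satisfying (6) with $\max_y|\zeta(y)|\le\rho$, and put $v=-b_\zeta/|b_\zeta|$ on $Q_1$. The unit vector $v$ lies in the range of $H$. Also $\langle a+\zeta,v\rangle\le0$, because $H$ is positive semidefinite. Therefore
$$\langle v,Av\rangle\le-\eta,\qquad\langle a,v\rangle\le\rho . \tag{7}$$

*Taking a step.* We use two piecewise linear cutoffs with values in $[0,1]$. The first, $\chi$, is a function of $\min_i\epsilon_i(\xi(y))$; it is $0$ up to $\delta$ and $1$ from $2\delta$ on. The second, $\psi$, is a function of $|a(y)|$; it is $1$ up to $\eta$ and $0$ from $2\eta$ on. For a constant $s_0\in(0,1]$, put $s=s_0\chi$ and
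$$\tilde\xi=\xi+s\psi v-s^2a .$$
A term is read as zero wherever one of its cutoffs vanishes. The map $\tilde\xi$ is Lipschitz and equivariant.

Take $s_0$ small enough that no $\epsilon_i$ changes by more than $\delta/2$ along the step. On $Q_0$, Taylor's theorem and (7) give
$$F(y,\tilde\xi)\le F(y,\xi)+\rho-s^2\Big(|a|^2+\tfrac12\eta\psi^2\Big)+C's^3,$$
where $C'$ depends only on $F$ and $\delta$. The expression in parentheses is at least $\eta^2/2$. If also $C's_0\le\eta^2/4$, then for all $y\in Q$,
$$F(y,\tilde\xi)\le F(y,\xi)+\rho-\beta\chi^2,\qquad\beta:=s_0^2\eta^2/4 . \tag{8}$$
Note that $\beta$ does not depend on the map $\xi$ or on $\rho$.

*Moving to a vertex.* Let $\phi$ be the piecewise linear function that is $0$ up to $3\delta$ and $1$ from $4\delta$ on. In each part with $\epsilon_i(\tilde\xi)<4\delta$, multiply all coordinates of $\tilde\xi$ by $\phi(\epsilon_i(\tilde\xi))$, except the unique coordinate of largest absolute value. Normalize, and call the result $\xi'$. This map is again Lipschitz and equivariant.

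The operation moves each affected part of $x$ along the segment to its nearest vertex. With the other parts fixed, $F$ has the form $\sum_u g_u\omega(x)_u$ with ratios $g_u/g_v\le R$. By Lemma 2.2(c), applied one part at a time, $F$ does not increase. Together with (8), this gives (a).

If $\min_i\epsilon_i(\xi(y))<2\delta$, then some part of $\tilde\xi(y)$ has deficiency less than $3\delta$, so $\xi'(y)$ is decided. This gives (c). Otherwise $\chi=1$, and (8) gives (b). $\square$

**Proof of Theorem 1.3:** Starting from (4), apply Lemma 2.4 a total of $\lceil2/\beta\rceil$ times. Use a value $\rho\le\beta/2$ so small that (4) still holds at the end. If the final point at some $y$ were undecided, then $F$ would have dropped there by at least $\beta/2$ in every round. This is impossible, since $F>0$.

We thus obtain a continuous equivariant $x:Q\to P(\mathcal B)$ that is decided everywhere and satisfies $\max_yF(y,x(y))<1$. Choose $\alpha\in(1/2,1)$ such that $\alpha^r$ exceeds this maximum, and set
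$$c(y)_u=\frac{(x(y)_u-\alpha)_+}{\sum_{v\in U}(x(y)_v-\alpha)_+}.$$
The denominator is positive because $x(y)$ is decided. The support $S$ of $c(y)$ has at most one element in each part, so $c$ is a continuous equivariant map to $|\mathcal M|$.

If every basis containing $S$ had $W(y,B)\ge1$, then $\omega(x)\ge x$ would give
$$F(y,x(y))\ge\sum_{B\supseteq S}x(y)^B=x(y)^S\ge\alpha^r .$$
This contradicts the choice of $\alpha$. $\square$

### 2.4 Counting Partitions

We use the following Borsuk–Ulam theorem. The case $V_0=0$, in which $D$ is a point and the boundary condition is empty, is the one behind the topological Tverberg theorem [Öza87, Vol96]. The general case, needed in Section 3, has the same proof; see Appendix A.

**Theorem 2.5** *Let $p$ be a prime, and let $V$ be an orthogonal representation of an elementary abelian $p$-group $G$. Let $V_0$ be the subspace of fixed vectors, $D$ its unit ball, and $N_0=\dim V-\dim V_0$. Let $E$ be the join of $N_0+1$ copies of $G$, a free $G$-complex of dimension $N_0$. If a continuous equivariant map $\Psi:E\times D\to V$ satisfies $\langle\Psi(z,\theta),\theta\rangle>0$ whenever $|\theta|=1$, then $\Psi$ has a zero.*

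We now recall the test map, which makes sense for every $q$. Let $L$ be a set of $q$ labels. Take $r=N+1$ and $P_i=\{i\}\times L$, so that bases are labelings of the vertices of $\Delta^N$. Call a basis *Tverberg* if its label classes form a Tverberg partition. There are exactly $q!\,T(f)$ such bases.

Define $\hat f:\mathbb R_+^{N+1}\to\mathbb R^{d+1}$ by $\hat f(0)=0$ and $\hat f(\lambda)=\|\lambda\|_1\big(1,f(\lambda/\|\lambda\|_1)\big)$ otherwise. Let
$$V=\Big\{(v_l)_{l\in L}\in(\mathbb R^{d+1})^L:\ \sum_l v_l=0\Big\},\qquad\dim V=N .$$
For $z\in|\mathcal M|$, write $z^l=(z_{i,l})_i$, and let $\Phi(z)$ be the orthogonal projection of $(\hat f(z^l))_{l\in L}$ onto $V$.

The map $\Phi$ is continuous and commutes with permutations of $L$. It vanishes exactly when all the vectors $\hat f(z^l)$ are equal. Hence $\Phi$ has a zero in $\sigma_B$ if and only if $B$ is Tverberg.

**Proof of Theorem 1.1:** Let $L=G$ be the elementary abelian group of order $q$, acting on itself by translation. Then $V_0=0$. Take $Q=E$, of dimension $N=r-1$. Let $\bar x$ be uniform on every part, and let $W$ be the indicator of the Tverberg bases.

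If (1) held, Theorem 1.3 would give an equivariant map $\Phi\circ c:E\to V$ without zeros, contrary to Theorem 2.5. So $q!\,T(f)\,q^{-(N+1)}\ge\kappa_q^N$, which is the first inequality.

The bound $q!\le e\sqrt q\,(q/e)^q$ gives $(q\kappa_q)^{q-1}\ge(q/e)^{q-1}\ge(q-1)!/\sqrt q$. Therefore, for every integer $q\ge2$,
$$\frac{q^{N+1}\kappa_q^N}{q!}=\frac{(q\kappa_q)^{(q-1)(d+1)}}{(q-1)!}\ge\frac{((q-1)!)^d}{q^{(d+1)/2}} . \tag{9}$$
This is the second inequality. $\square$

## 3 General Number of Parts

Now let $f$ be affine, let $q_0\le q$ be a prime power, and put $j=q-q_0$. Let $G$ be the elementary abelian group of order $q_0$. The label set $L$ consists of $G$, acted on by translation, and $j$ further labels that $G$ fixes. We keep $\mathcal M$, $V$ and $\Phi$ from Section 2.4. In the notation of Theorem 2.5,
$$\dim V_0=j(d+1),\qquad N_0=(q_0-1)(d+1).$$

A partition that is not Tverberg stays so under a small perturbation of the points. We may therefore assume that the points are generic.

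For generic points, the affine hulls of disjoint subsets can meet only if their codimensions sum to at most $d$. Apply this to the $q_0$ classes whose labels lie in $G$. It follows that
$$\text{every Tverberg basis has at least }q_0(d+1)-d=N_0+1\text{ elements with labels in }G. \tag{10}$$

### 3.1 A Family of Fractional Solutions

The group action gives no information about the component of $\Phi$ in $V_0$. We control this component by tilting the fractional solution.

Since $f$ is affine, $\Phi(z)=\sum_{u\in U}z_ua_u$ for some vectors $a_u\in V$, and $\sum_{u\in P_i}a_u=0$ for each $i$. Choose $M>0$ so large that
$$|\Phi(z)|>2/M\quad\text{whenever }z\in\sigma_B\text{ and }B\text{ is not Tverberg}. \tag{11}$$

For $\theta\in D$, put $\ell_u(\theta)=1+M\langle a_u,\theta\rangle$. These numbers sum to $q$ on each part, so we can define
$$\bar x(\theta)_u=\frac{\ell_u(\theta)_+}{\sum_{v\in P_i}\ell_v(\theta)_+}\quad(u\in P_i),\qquad
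W(\theta,B)=\mathbf 1[B\text{ is Tverberg}]+\sum_{u\in B}\big(-\ell_u(\theta)\big)_+ .$$
Because $\theta$ is fixed by $G$, both $\bar x(\theta)$ and $W(\theta,\cdot)$ are $G$-invariant.

**Lemma 3.1** *For every $\theta\in D$,*
$$\sum_BW(\theta,B)\,\bar x(\theta)^B\le q!\,T(f)\,q_0^{-(N_0+1)} .$$

**Proof:** If $\ell_u(\theta)<0$, then $\bar x(\theta)_u=0$. So the second term of $W$ contributes nothing to the sum. In each part, the $q_0$ labels in $G$ have equal probability, which is at most $1/q_0$. By (10), each Tverberg basis has probability at most $q_0^{-(N_0+1)}$. $\square$

### 3.2 Rounding and Counting

**Lemma 3.2** *We have $q!\,T(f)\ge q_0^{N_0+1}\kappa_q^N$.*

**Proof:** Suppose not. The space $Q=E\times D$ has dimension $N=r-1$. It has a free simplicial $G$-structure: identify $D$ with a simplex and barycentrically subdivide the product. Regard $\bar x$ and $W$ as functions on $Q$. Lemma 3.1 gives (1), so Theorem 1.3 provides an equivariant map $c$.

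Each $c(z,\theta)$ lies in some $\sigma_B$ with $W(\theta,B)<1$. Such a basis is not Tverberg, and each of its elements has $\ell_u(\theta)>-1$. By (11) and the linearity of $\Phi$,
$$|\Phi(c(z,\theta))|>2/M,\qquad\langle\Phi(c(z,\theta)),\theta\rangle>-2/M .$$

Consider $\Psi(z,\theta)=\Phi(c(z,\theta))+2\theta/M$. By the first inequality, $\Psi$ has no zero. By the second, $\langle\Psi(z,\theta),\theta\rangle>0$ when $|\theta|=1$. This contradicts Theorem 2.5. $\square$

**Proof of Theorem 1.2:** Since $N-N_0=j(d+1)$ and $N_0+1\le q_0(d+1)$,
$$\frac{q_0^{N_0+1}}{q^{N+1}}=q^{-j(d+1)}\Big(1+\frac j{q_0}\Big)^{-(N_0+1)}\ge(eq)^{-j(d+1)} .$$
Combining this with Lemma 3.2 and (9) gives the first claim.

Baker, Harman and Pintz [BHP01] proved that the interval $[q-q^{0.525},q]$ contains a prime for all sufficiently large $q$. Take $q_0$ to be this prime, and take $q_0=2$ for the finitely many remaining values of $q$. This gives the second claim. $\square$

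## 4 Conclusion

We showed that continuous rounding under partition constraints costs a factor of at most $e$ per parameter, provided there are fewer parameters than parts. This gives Sierksma's bound up to a factor of $q^{(d+1)/2}$ for prime powers, and up to a subexponential factor for point sets in fixed dimension.

For prime powers, the remaining gap has a familiar form. Our bound on the success probability of a random labeling is $(\kappa_q^{\,q-1})^{d+1}$. The conjectured value is $(\kappa_2\kappa_3\cdots\kappa_q)^{d+1}$, and the product $\kappa_2\cdots\kappa_q=q!/q^q$ is the one that arises in Gurvits's induction [Gur08]. Is there a counterpart of that induction for equivariant families? It would have to use the symmetry of the labels more fully than we do.

For general $q$, our additional loss comes from the distance to the nearest smaller prime power. It would be interesting to obtain a polynomial loss for all $q$.

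## A The Borsuk–Ulam Theorem with Fixed Vectors

**Proof of Theorem 2.5:** All cohomology has coefficients in $\mathbb F_p$. The bundles below are orientable over this field, since either $p=2$ or $G$ has odd order.

Let $V_1=V_0^\perp$. It splits into nontrivial real characters if $p=2$, and into nontrivial complex characters if $p$ is odd. Their Euler classes are nonzero linear forms in the standard polynomial subring of $H^*(BG)$. Hence their product $e(V_1)\in H^{N_0}(BG)$ is nonzero. Since $E$ is $(N_0-1)$-connected, the map $H^{N_0}(BG)\to H^{N_0}(E/G)$ is injective, so this class stays nonzero on $E/G$.

The map $\Psi$ is a section of the bundle with fiber $V$ over $(E/G)\times D$. By hypothesis, the straight-line homotopy from $\Psi$ to the section $(z,\theta)\mapsto\theta$ has no zero over $(E/G)\times\partial D$. The two sections therefore have the same relative Euler class.

For the second section, this class is the cross product of $e(V_1)$ with a generator of $H^{\dim V_0}(D,\partial D)$. It is nonzero by the Künneth theorem. A section without zeros has relative Euler class zero, so $\Psi$ has a zero. $\square$

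## B Omitted Proofs

**Proof of Lemma 2.2:** We first examine $\omega$ near the vertex indexed by $u$. Write $x_u=1-\epsilon$ and $x_v=\epsilon\lambda_v$ for $v\ne u$, where $\lambda$ is a probability vector and $0<\epsilon<1/2$. Then
$$\omega_u=\frac{1-\epsilon}{\prod_{v\ne u}(1-\epsilon\lambda_v)^t},\qquad
\omega_v=\frac{\epsilon^{1-t}\lambda_v}{\prod_{w\ne u,v}(1-\epsilon\lambda_w)^t}.$$
The denominators lie in $[1-\epsilon,1]$ and are nonincreasing in $\epsilon$. This shows that $\omega$ is continuous at the vertex; continuity elsewhere is clear. It also gives
$$\frac{d\omega_u}{d\epsilon}\ge-2,\qquad\frac{d\omega_v}{d\epsilon}\ge(1-t)\epsilon^{-t}\lambda_v .$$
Hence the derivative of $\sum_w g_w\omega_w$ in $\epsilon$ is at least $\big((1-t)\epsilon^{-t}-2R\big)\min_w g_w$. Part (c) follows for any $\delta\in(0,1/8)$ with $(4\delta)^t\le(1-t)/(2R)$.

For (a), put $\bar\omega=\omega/\|\omega\|_1$. This map is continuous and sends every face of the simplex into itself. It is therefore surjective, by a standard consequence of Brouwer's theorem.

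Suppose that $\bar\omega(x)=\bar\omega(x')$. Then $x$ and $x'$ have the same support, which we may assume has at least two elements. By (2), $h(x)-h(x')$ is constant on this support. With $w=x-x'$,
$$0=\langle h(x)-h(x'),w\rangle=\int_0^1\sum_u\gamma_u(x'+sw)\,w_u^2\,ds .$$
Lemma 2.1 gives $w=0$. So $\bar\omega$ is a continuous bijection of a compact Hausdorff space, and hence a homeomorphism.

Part (b) is immediate at a vertex. Otherwise, work in the relative interior of the smallest face containing $x$, and define
$$\mathcal E(z)=\sum_u\big(-z_u\log z_u+t(1-z_u)\log(1-z_u)\big).$$
Its partial derivatives are $-h_u(z)-1-t$, so it is concave on this face by Lemma 2.1. The tangent inequality at $x$, combined with (2), gives
$$\mathcal E(z)\le\mathcal E(x)-\langle h(x),z-x\rangle=-\sum_u z_u\log\omega(x)_u .$$
Taking $z=\bar\omega(x)$, we obtain
$$\log\|\omega(x)\|_1\le-t\sum_u(1-z_u)\log(1-z_u)\le-t(m-1)\log(1-1/m).$$
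The last step is Jensen's inequality over all $m$ coordinates. The right side equals $\log\kappa_m^{-t}$, which proves (b). $\square$
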